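# The sign patterns that symmetrized Toeplitz matrices can attach to arbitrary singular values, with block and preconditioned versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n[f]$ be the Toeplitz matrix generated by a function $f$ with real Fourier coefficients, and let $Y_n$ be the anti-identity matrix. The eigenvalues of $Y_nT_n[f]$ are the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $T_n[f]$, each carrying a sign $\varepsilon_j$. We call a pattern of signs *free* if a suitable choice of $f$ combines it with any given list of singular values. We prove that a pattern is free exactly when every sum of consecutive signs has modulus at most $2$. Equivalently, the indices $j$ with $\varepsilon_j=\varepsilon_{j+1}$ all have the same parity. For $s\times s$ Hermitian Fourier coefficients the bound becomes $2s$. This is the whole answer for even $n$, while for odd $n$ two further inequalities complete it. In the scalar case, a pattern stays free under every real positive definite circulant preconditioner exactly when all those indices have the parity of $n-1$. The existence proofs use topological degree and are not constructive. Some exact examples are discussed.

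*Keywords:* Toeplitz matrices, Hankel matrices, inverse eigenvalue problems, circulant preconditioners

*MSC:* 15B05, 15A29, 65F08

## 1. Introduction

Let $f\in L^1([-\pi,\pi])$ have real Fourier coefficients $a_k$, and let $T_n[f]=[a_{i-j}]_{i,j=1}^n$. Multiplication on the left by the anti-identity matrix $Y_n$ turns $T_n[f]$ into a real Hankel matrix, which is symmetric. Pestana and Wathen [14] used this fact to solve nonsymmetric Toeplitz systems by MINRES, with a positive definite circulant $|C_n|$ as preconditioner.

Since $Y_n$ is orthogonal, the eigenvalues of $Y_nT_n[f]$ have the form
$$\varepsilon_1\sigma_1,\ \dots,\ \varepsilon_n\sigma_n,\qquad \varepsilon_j=\pm1,$$
where $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $T_n[f]$. Ferrari, Furci, Hon, Mursaleen and Serra-Capizzano [5], and independently Mazza and Pestana [11], proved that for fixed $f$ and $n\to\infty$ these eigenvalues are distributed as $\pm|f|$. At every level, therefore, the signs are balanced on average.

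Here we fix $n$, let $f$ vary, and ask a converse question. *How well balanced must the signs be in order to impose no restriction on the singular values?* We call such patterns free. To our knowledge they have not been determined before. Put
$$S_0=0,\qquad S_j=\varepsilon_1+\dots+\varepsilon_j,$$
and call $j$ a *repeat* if $\varepsilon_j=\varepsilon_{j+1}$.

We begin with a general existence result for nested families of symmetric matrices, Theorem 3.1. We then answer the question for the three kinds of matrices treated in [5].

- For $Y_nT_n[f]$, a pattern is free if and only if $|S_i-S_j|\le2$ for all $i,j$. Equivalently, all its repeats have the same parity (Theorem 3.3).
- For $s\times s$ Hermitian Fourier coefficients, a pattern of length $N=sn$ is free if and only if $|S_i-S_j|\le 2s$ for all $i,j$ and, when $n$ is odd, also $|S_N|\le s$ and $|S_j|+|S_N-S_j|\le3s$ for all $j$ (Theorem 3.5).
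- A pattern is free for $P^{-1}Y_nT_n[f]$ for every real symmetric positive definite circulant $P$ if and only if all its repeats have the parity of $n-1$ (Theorem 3.7).

The closest earlier result is Landau's solution of the inverse eigenvalue problem for symmetric Toeplitz matrices [9]. For $s=1$ and $P=I$ it yields the patterns whose repeats have the parity of $n-1$. The other parity requires nonsymmetric matrices already for $n=4$. We take from Landau the idea of imposing alternation on all nested sections and then using a degree. The obstructions come from the displacement structure of Hankel matrices. Exact examples close the paper.

## 2. Preliminaries on Toeplitz and Hankel matrices

As $f$ ranges over the trigonometric polynomials with real coefficients, $Y_nT_n[f]$ ranges over all real Hankel matrices of order $n$. Likewise, let $T_{n,s}[f]$ be the block Toeplitz matrix of a function with $s\times s$ Hermitian Fourier coefficients. Then $(Y_n\otimes I_s)T_{n,s}[f]$ ranges over all block Hankel matrices with Hermitian blocks.

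For infinite Hankel matrices the signs are almost unconstrained. Megretskii, Peller and Treil [12] showed that the only restriction on the nonzero eigenvalues of a compact self-adjoint Hankel operator, beyond compactness, is that the multiplicities of $\lambda$ and $-\lambda$ differ by at most one. Gérard and Grellier [6] prescribed the spectrum of the shifted operator as well. For a fixed order the situation is different: positive definite Hankel matrices, for instance, are exponentially ill-conditioned [2].

The asymptotic inertia of $Y_nT_n[f]$ was studied in [8]. For real even $f$, Barbarino et al. [1] related its eigenvalues to those of $T_n[f]$ by alternating signs, after a suitable reordering. The role of symmetric and skew-symmetric eigenvectors in the inverse problem goes back to Delsarte and Genin [4], and Landau proved the following.

**Theorem 2.1** ([9]). *For all real $\tau_1\ge\dots\ge\tau_n$ there is a real symmetric Toeplitz matrix with these eigenvalues, and with corresponding eigenvectors that are alternately symmetric and skew-symmetric.*

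We shall not use this theorem, since we need a version for pencils, which is proved in Section 3.2.

**Definition 2.1.** A pattern $\varepsilon\in\{\pm1\}^N$ is *free* for a class of $N\times N$ matrices if, for all $\sigma_1\ge\dots\ge\sigma_N\ge0$, some member of the class has the eigenvalues $\varepsilon_1\sigma_1,\dots,\varepsilon_N\sigma_N$.

**Remark.** Each of our classes is similar, by a fixed matrix, to a real linear space of Hermitian matrices. By compactness it therefore suffices to realize distinct positive $\sigma_j$, and $\varepsilon$ is free if and only if $-\varepsilon$ is. Note also that every pattern of length $n$ occurs for *some* singular values. By Ostrowski's theorem it is the pattern of the Hankel matrix $V\operatorname{diag}(\varepsilon_j\delta^j)V^T$, where $V$ is a real nonsingular Vandermonde matrix and $\delta>0$ is small.

**Lemma 2.2.** *We have $|S_i-S_j|\le2$ for all $i,j$ if and only if all repeats have the same parity.*

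*Proof.* If there is no odd repeat, then $S_j=0$ for even $j$, so $|S_j|\le1$ for all $j$. If there is no even repeat, then $S_j=\varepsilon_1$ for odd $j$, so $|S_j-\varepsilon_1|\le1$ for all $j$. Otherwise two successive repeats $i<j$ have different parity. Then $\varepsilon_{i+1},\dots,\varepsilon_j$ is an alternating string of odd length, and $S_{j+1}-S_{i-1}=3\varepsilon_i$. ∎

The next two lemmas are in the spirit of the kernel structure theory of Heinig and Rost [7].

**Lemma 2.3.** *Let $H$ be real Hankel and let $P$ be real symmetric positive definite Toeplitz. The multiplicities of $\lambda$ and $-\lambda$ as eigenvalues of $P^{-1}H$ differ by at most $2$.*

*Proof.* Let $Q_0$ and $Q_1$ consist of the first and the last $n-1$ columns of $I_n$, and put $Q_\pm=Q_0\pm Q_1$. From $Q_0^THQ_1=Q_1^THQ_0$ and $Q_0^TPQ_0=Q_1^TPQ_1$ we get
$$Q_-^T(H+\lambda P)Q_+=Q_+^T(H-\lambda P)Q_- .$$
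Since $Q_\pm$ have rank $n-1$, the ranks of $H+\lambda P$ and $H-\lambda P$ differ by at most $2$. ∎

Let $\mathcal P_k$ be the space of real polynomials in $z$ of degree less than $k$. Take distinct positive nodes $\mu_1,\dots,\mu_n$ and real pairs $(u_j,v_j)\neq(0,0)$. For $\eta=\pm1$ define
$$E_k^\eta=\{\alpha\in\mathcal P_k:\ u_j\alpha(\mu_j)=\eta\,v_j\alpha(-\mu_j),\ j=1,\dots,k\}.\tag{1}$$

**Lemma 2.4.** *Let $2\le k\le n-1$. Suppose that $E_{k-1}^\eta$ is spanned by $\gamma\ne0$, that $E_{k-1}^{-\eta}=\{0\}$, that $\dim E_k^+=\dim E_k^-=1$, and that $E_{k+1}^{-\eta}\ne\{0\}$. Then, for $j=k$ and $j=k+1$, the vector $(\eta\gamma(-\mu_j),\gamma(\mu_j))$ is nonzero and proportional to $(u_j,v_j)$.*

*Proof.* We first show that if $E_m^+$ and $E_m^-$ are both nonzero, then one of them contains a nonzero element of $\mathcal P_{m-1}$. Take nonzero $\alpha\in E_m^+$ and $\beta\in E_m^-$. Since $(u_j,v_j)\neq(0,0)$, the even polynomial
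$$\alpha(z)\beta(-z)+\alpha(-z)\beta(z)$$
vanishes at $\pm\mu_1,\dots,\pm\mu_m$. Its degree is at most $2m-2$, so it is zero. Its coefficient of $z^{2m-2}$ then shows that $\alpha$ or $\beta$ lies in $\mathcal P_{m-1}$.

For $m=k$, the element so found belongs to $E_{k-1}^{+}$ or $E_{k-1}^{-}$, with the same sign. Hence $\gamma\in E_k^\eta$. It follows that $\gamma$ spans $E_k^\eta$, that $z\gamma$ spans $E_k^{-\eta}$, and that $(z^2-\mu_{k+1}^2)\gamma\in E_{k+1}^\eta$.

We may therefore also take $m=k+1$, and we find that $\gamma\in E_{k+1}^\eta$ or $z\gamma\in E_{k+1}^{-\eta}$. In both cases $\gamma$ satisfies the conditions in (1) for $j=k$ and $j=k+1$. If $\gamma(\mu_j)=\gamma(-\mu_j)=0$ for one of these $j$, then $\gamma/(z^2-\mu_j^2)$ would lie in $E_{k-1}^\eta$, which is impossible. ∎

**Definition 2.2.** A *labelled pair* $(B,J)$ consists of commuting real symmetric matrices with $J^2=I$. An eigenvalue $\tau$ of $B$ *has label* $\eta$ if $\ker(B-\tau I)\cap\ker(J-\eta I)\ne\{0\}$. The pair is *alternating* if there is an orthonormal basis $(y_j)$ with
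$$By_j=\tau_jy_j,\qquad \tau_1\ge\tau_2\ge\cdots,\qquad Jy_j=(-1)^{j-1}y_j .$$
It is *strictly alternating* if, in addition, the $\tau_j$ are distinct.

Among labelled pairs, alternation is a closed condition and strict alternation is an open one.

We use two standard facts.

**(F1)** Sets and maps defined by first-order formulas over $\mathbb R$ are semialgebraic. A semialgebraic map does not increase dimension, and it preserves dimension if its fibres are finite. A semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ has empty interior [3].

**(F2)** Let $\mathcal V\subset[0,1]\times\mathbb R^n$ be bounded and relatively open. Let $\Lambda:\overline{\mathcal V}\to\mathbb R^n$ be continuous and omit the value $\tau$ on the relative boundary of $\mathcal V$. Then the Brouwer degree at $\tau$ of $\Lambda(t,\cdot)$ on the slice $\mathcal V_t$ is independent of $t$ [10].

We end the section with a deformation that joins diagonal matrices to triangular Toeplitz matrices. It rests on the classical link between such matrices and rational interpolation, which goes back to Takagi [15]. For $0\le q<1$, $k\le n$ and $w\in\mathbb R^n$, set (with $0^0=1$)
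$$G_k=\left[\frac{2q^{|i-j|}}{1+q^{2|i-j|}}\right]_{i,j=1}^k,\qquad D_k=\operatorname*{diag}_{j\le k}\Big((-1)^{j-1}\prod_{l\le k,\ l\ne j}\frac{1+q^{2|l-j|}}{1-q^{2|l-j|}}\Big),$$
and $W_k=\operatorname{diag}(w_1,\dots,w_k)$. For $q>0$ we use the nodes $\mu_j=q^{-2j}$, so that
$$(G_k)_{ij}=\frac{2\sqrt{\mu_i\mu_j}}{\mu_i+\mu_j},\qquad (D_k)_{jj}=\prod_{l\le k,\ l\ne j}\frac{\mu_l+\mu_j}{\mu_l-\mu_j}.$$
Thus $G_k$ is a positive definite Cauchy matrix for $q>0$, and it is the identity for $q=0$. Define
$$R_k=G_k^{1/2}D_kG_k^{1/2},\qquad L_k(w)=G_k^{-1/2}W_kG_k^{1/2}.$$
Both $R_k$ and $R_kL_k(w)$ are symmetric. At $q=0$ we have $R_k=\operatorname{diag}(1,-1,1,\dots)$ and $L_k(w)=W_k$.

**Lemma 2.5.**

1. *For $0<q<1$ there is an isomorphism $\mathcal P_k\to\mathbb R^k$ under which $R_k$ acts as $\alpha(z)\mapsto\alpha(-z)$ and $L_k(w)$ multiplies each value $\alpha(\mu_j)$, $j\le k$, by $w_j$. In particular, $R_k^2=I$ and $L_k(w)^T=R_kL_k(w)R_k$.*
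2. *There are linear maps $\mathcal L_q:\mathcal P_n\to\mathbb R^{n\times n}$, continuous in $q\in(0,1]$, with the following properties. The map $\mathcal L_1$ is a bijection onto the lower triangular Toeplitz matrices. For each $q<1$, a single similarity takes $R_n$ to $Y_n$ and $L_n(\varphi(\mu_1),\dots,\varphi(\mu_n))$ to $\mathcal L_q(\varphi)$, for all $\varphi\in\mathcal P_n$.*

*Proof.* Put $\kappa_j=\sqrt{2\mu_j}\big/\prod_{l\le k}(\mu_j+\mu_l)$. Lagrange's interpolation formula, evaluated at $-\mu_j$, reads
$$\kappa_j\alpha(-\mu_j)=\sum_{i\le k}(G_kD_k)_{ji}\,\kappa_i\alpha(\mu_i).$$
Hence $\alpha\mapsto G_k^{-1/2}(\kappa_j\alpha(\mu_j))_{j\le k}$ is the isomorphism required in part 1.

For part 2, use the basis $b_j=(1-z)^j(1+z)^{n-1-j}$, $0\le j<n$, of $\mathcal P_n$. In this basis $\alpha(z)\mapsto\alpha(-z)$ has the matrix $Y_n$. Let $X_q$ be the matrix of multiplication by $z$ modulo $\prod_{j\le n}(z-\mu_j)$, and put $\mathcal L_q(\varphi)=\varphi(X_q)$. The claim for $q<1$ follows from part 1.

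For $q=1$ the modulus is $(z-1)^n$. We have $(1-z)b_j=(1+z)b_{j+1}$ for $j<n-1$, and $(1-z)b_{n-1}\equiv0$. So $(I+X_1)^{-1}(I-X_1)$ is the lower shift, and every $\varphi(X_1)$ is lower triangular Toeplitz. Since $\varphi(X_1)$ maps the polynomial $1$ to $\varphi$, the map $\mathcal L_1$ is injective. It is bijective by a count of dimensions. ∎

## 3. Main results

The first subsection contains the general tool, followed by the scalar and block classifications. The second deals with preconditioned matrices and ends with some comments.

### 3.1. A general tool and the free patterns of $Y_nT_n[f]$

**Theorem 3.1.** *Let $\Omega=[0,1]\times(0,\infty)^n$. For $k=1,\dots,n$ and $(t,w)\in\Omega$, let $(B_k,J_k)$ be a labelled pair of order $k$ which is a continuous semialgebraic function of $t,w_1,\dots,w_k$. Assume the following.*

- **(H1)** *The eigenvalues of $B_k$ interlace those of $B_{k+1}$, and every $w_j$ lies between the extreme eigenvalues of $B_n$.*
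- **(H2)** *At $t=0$, $B_k=\operatorname{diag}(w_1,\dots,w_k)$ and $J_k=\operatorname{diag}(1,-1,1,\dots)$.*
- **(H3)** *For $t>0$, $\tau>0$, $\eta=\pm1$ and all $k$, the space $\ker(B_k-\tau I)\cap\ker(J_k-\eta I)$ has the same dimension as the space $E_k^\eta$ in (1). Here the nodes depend only on $t$, the pair $(u_j,v_j)$ depends only on $t,\tau,w_j$, and the ratio $u_j:v_j$ is an injective function of $w_j$.*

*Then for all $\tau_1\ge\dots\ge\tau_n>0$ there is $w$ such that, at $(1,w)$, the pair $(B_n,J_n)$ is alternating with these eigenvalues.*

*Proof.* Let $\Lambda:\Omega\to\mathbb R^n$ list the eigenvalues of $B_n$ in decreasing order. Let $\mathcal U\subset\Omega$ be the relatively open set on which all $n$ pairs are strictly alternating.

*Step 1: an exceptional set.* For $2\le k\le n-1$, let $\mathcal B_k$ be the set of points with $t>0$ for which there are $\tau>0$ and $\eta$ such that $\tau$ is

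- a simple eigenvalue of $B_{k-1}$ with label $\eta$,
- a double eigenvalue of $B_k$ with both labels, and
- an eigenvalue of $B_{k+1}$ with label $-\eta$.

This set is semialgebraic. Fix $t,w_1,\dots,w_{k-1}$. There are then at most $k-1$ choices of $\tau$. Each determines $\eta$ and, up to a factor, the polynomial $\gamma$ of Lemma 2.4. By that lemma and (H3), it also determines $w_k$ and $w_{k+1}$. So the projection that forgets these two coordinates has finite fibres on $\mathcal B_k$, and $\dim\mathcal B_k\le n-1$.

By (F1), the set $\bigcup_k\Lambda(\mathcal B_k)$ has empty interior. Choose a strictly decreasing positive list $\tau^*$ outside it.

*Step 2: the set $\mathcal Z=\mathcal U\cap\Lambda^{-1}(\tau^*)$ is compact.* By (H1), $\mathcal Z$ lies in a compact subset of $\Omega$. At a limit point $(t,w)$ of $\mathcal Z$, all pairs are alternating and $\Lambda(t,w)=\tau^*$. We must show that every $B_k$ has simple spectrum there. For $t=0$ this is clear from (H2).

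Let $t>0$, and suppose that $k$ is the least index for which $B_k$ has a multiple eigenvalue $\tau$. Then $2\le k\le n-1$. By interlacing, $\tau$ is positive and exactly double, say in positions $i$ and $i+1$. It therefore has both labels. Again by interlacing, $\tau$ is the $i$th eigenvalue of $B_{k-1}$ and the $(i+1)$th eigenvalue of $B_{k+1}$. It has label $(-1)^{i-1}$ for the former and label $(-1)^i$ for the latter. Hence $(t,w)\in\mathcal B_k$, contrary to the choice of $\tau^*$.

*Step 3: the degree.* The slice of $\mathcal U$ at $t=0$ is $\{w_1>\dots>w_n>0\}$. Indeed, if $w_1>\dots>w_{k-1}$ and $w_k>w_{k-1}$, then $w_{k-1}$ is the $k$th eigenvalue of $B_k$ and has the wrong label. On this slice $\Lambda(0,\cdot)$ is the identity.

Apply (F2) to a neighbourhood $\mathcal V$ of $\mathcal Z$ whose closure is compact and contained in $\mathcal U$. The degree is $1$ at $t=0$, and hence also at $t=1$. So $\mathcal Z$ contains a point $(1,w)$.

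Finally, any list $\tau_1\ge\dots\ge\tau_n>0$ is a limit of admissible lists $\tau^*$. By (H1) the corresponding vectors $w$ have a limit point in $(0,\infty)^n$, and this point has the required property. ∎

The first application concerns triangular matrices. Wunderlich [16, Theorem 3.7.18] prescribes the singular values of a finite Blaschke product compressed to a model space, a setting that includes triangular Toeplitz matrices. We need real entries and control of the signs, so we give a proof.

**Proposition 3.2.** *For all $\sigma_1\ge\dots\ge\sigma_n\ge0$ there is a real lower triangular Toeplitz matrix $L$ such that $Y_nL$ has the eigenvalues $(-1)^{j-1}\sigma_j$.*

*Proof.* By compactness we may assume $\sigma_n>0$. Fix $q_0\in(0,1)$, put $q=tq_0$, and let
$$H_k=R_kL_k(w),\qquad B_k=(H_k^2)^{1/2},\qquad J_k=H_kB_k^{-1}.$$

The eigenvalues of $B_k$ are the singular values of $L_k(w)$. Their squares are the eigenvalues of the definite pencil $(W_kG_kW_k,\,G_k)$. Each of these pencils is a leading principal section of the next, so their eigenvalues interlace. The $w_j$ are the eigenvalues of $L_n(w)$, so they lie between its extreme singular values. This proves (H1), and (H2) is clear.

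The equation $H_ky=\eta\tau y$ means $L_k(w)y=\eta\tau R_ky$. By Lemma 2.5, (H3) holds with $(u_j,v_j)=(w_j,\tau)$.

Theorem 3.1 and Lemma 2.5 now give, for every $q\in(0,1)$, a polynomial $\varphi_q\in\mathcal P_n$ such that $Y_n\mathcal L_q(\varphi_q)$ has the required eigenvalues. The quadratic form
$$\varphi\mapsto\operatorname{tr}\big[(Y_n\mathcal L_q(\varphi))^2\big]$$
is continuous in $q$. It is positive definite at $q=1$, where $Y_n\mathcal L_1(\varphi)$ is symmetric. Its value at $\varphi_q$ is $\sum\sigma_j^2$. Hence $\varphi_q$ stays bounded as $q\to1$, and we take $L=\mathcal L_1(\varphi)$ for a limit point $\varphi$. ∎

**Theorem 3.3.** *For the matrices $Y_nT_n[f]$, where $f$ has real Fourier coefficients, the following are equivalent.*

1. *The pattern $\varepsilon$ is free.*
2. *$|S_i-S_j|\le2$ for all $0\le i,j\le n$.*
3. *All repeats of $\varepsilon$ have the same parity.*
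4. *The pattern splits into two alternating subsequences, one of which may be empty.*

*In particular, there are $2^{\lfloor n/2\rfloor+1}+2^{\lceil n/2\rceil}-2$ free patterns.*

*Proof.* Conditions 2 and 3 are equivalent by Lemma 2.2.

Let $\varepsilon$ be free and let $i<j$. Prescribe $\sigma_l=2$ for $l\le i$, $\sigma_l=1$ for $i<l\le j$, and $\sigma_l=0$ for $l>j$. The multiplicities of $1$ and $-1$ differ by $|S_j-S_i|$, so Lemma 2.3 gives condition 2.

Under condition 2, the walk $(S_j)$ stays in a set $\{m,m+1,m+2\}$. Its steps between $m$ and $m+1$ alternate, and so do its steps between $m+1$ and $m+2$. This is condition 4.

Assume condition 4, with subsequences of lengths $\nu$ and $n-\nu$, and let the $\sigma_j$ be given. Apply Proposition 3.2 to each subsequence, changing the sign of the matrix if the subsequence starts with $-1$. This gives lower triangular Toeplitz matrices $L$ and $\widetilde L$ such that $Y_\nu L$ and $Y_{n-\nu}\widetilde L$ carry the two corresponding parts of the list $(\varepsilon_j\sigma_j)$. Put
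$$T=\begin{bmatrix}O_{n-\nu,\nu}&\widetilde L^T\\ L&O_{\nu,n-\nu}\end{bmatrix},\qquad\text{so that}\qquad Y_nT=\begin{bmatrix}Y_\nu L&O\\ O&\widetilde LY_{n-\nu}\end{bmatrix}.\tag{2}$$
The lower triangle of $L$ fills exactly the diagonals $i-j\ge n-\nu$ of $T$, and the upper triangle of $\widetilde L^T$ fills exactly the diagonals $i-j\le-\nu$. So $T$ is Toeplitz. Since $\widetilde LY_{n-\nu}$ is similar to $Y_{n-\nu}\widetilde L$, the matrix $Y_nT$ has the required spectrum.

For the count, note that a pattern is determined by $\varepsilon_1$ and its set of repeats. Among $1,\dots,n-1$ there are $\lfloor n/2\rfloor$ indices of one parity and $\lceil n/2\rceil-1$ of the other. The two patterns without repeats are counted twice. ∎

We turn to matrix-valued generating functions, where a new obstruction appears for odd $n$.

**Lemma 3.4.** *Let $H$ be a block Hankel matrix with $n\times n$ Hermitian blocks of size $s$. Let $\rho_1,\dots,\rho_m$ be its distinct nonzero singular values. Let $\Delta_i\ge0$ be the absolute difference between the multiplicities of the eigenvalues $\rho_i$ and $-\rho_i$. Then $\Delta_i\le2s$ for every $i$. If $n$ is odd and $H$ is nonsingular, then also*
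$$\sum_{i=1}^m(2s-\Delta_i)\ge s.\tag{3}$$

*Proof.* Let $Z=Z_-\otimes I_s$, where $Z_-e_j=e_{j+1}$ for $j<n$ and $Z_-e_n=-e_1$. The matrix $ZH-HZ^*$ is skew-Hermitian and vanishes outside its first block row and column. So it equals $EF^*-FE^*$ for $E=e_1\otimes I_s$ and some $F$.

The matrix $A=(I-Z)^{-1}(I+Z)$ is skew-Hermitian, and
$$(I-Z)(AH+HA)(I-Z^*)=2(ZH-HZ^*).$$
Put $U=2(I-Z)^{-1}E=(1,\dots,1)^T\otimes I_s$ and $V=(I-Z)^{-1}F$. Then
$$AH+HA=M\mathcal JM^*,\qquad M=[\,U\ \ V\,],\qquad \mathcal J=\begin{bmatrix}O&I_s\\-I_s&O\end{bmatrix}.\tag{4}$$
The kernel of $A$ is trivial for even $n$, and it equals $(1,-1,\dots,1)^T\otimes\mathbb C^s$ for odd $n$. In both cases $U^*$ is injective on it, so
$$\ker A\cap\ker M^*=\{0\}.\tag{5}$$

Write $\mathcal E(\lambda)=\ker(H-\lambda I)$, and choose $\lambda_i=\pm\rho_i$ so that $\Delta_i=\dim\mathcal E(\lambda_i)-\dim\mathcal E(-\lambda_i)$. Let $\ell_i=\dim M^*\mathcal E(\lambda_i)$. Let $r_i$ be the dimension of the orthogonal projection of $\ker A$ onto $\mathcal E(-\lambda_i)$.

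By (4) and (5), $A$ maps $\mathcal E(\lambda_i)\cap\ker M^*$ injectively into $\mathcal E(-\lambda_i)\cap(\ker A)^\perp$. Comparing dimensions gives
$$\Delta_i\le\ell_i-r_i\le2s.\tag{6}$$

Now let $n$ be odd and $H$ nonsingular. The vectors $y\in\ker A$ with no component in any $\mathcal E(-\lambda_i)$ form a space of dimension at least $s-\sum r_i$. Write such a vector as $y=\sum_k y_k$ with $y_k\in\mathcal E(\lambda_k)$, and put
$$z_i=\sum_{k=1}^m\frac{\mathcal JM^*y_k}{\lambda_i+\lambda_k}\in\mathbb C^{2s}.$$
For $x\in\mathcal E(\lambda_i)$, equation (4) gives $(M^*x)^*z_i=x^*Ay=0$. So $z_i$ lies in a fixed space of dimension $2s-\ell_i$.

The Cauchy matrix $[1/(\lambda_i+\lambda_k)]$ is nonsingular. Hence, if all $z_i$ vanish, then $M^*y=0$, and $y=0$ by (5). It follows that $s-\sum r_i\le\sum(2s-\ell_i)$. Together with (6), this proves (3). ∎

**Theorem 3.5.** *Let $N=sn$. A pattern $\varepsilon\in\{\pm1\}^N$ is free for the matrices $(Y_n\otimes I_s)T_{n,s}[f]$, where $f$ has Hermitian Fourier coefficients, if and only if*
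$$|S_i-S_j|\le2s\quad\text{for all }0\le i,j\le N\tag{7}$$
*and, when $n$ is odd, also*
$$|S_N|\le s,\qquad |S_j|+|S_N-S_j|\le3s\quad\text{for all }j.\tag{8}$$
*When these conditions hold, the Fourier coefficients can be taken real and diagonal.*

*Proof.* *Necessity.* Condition (7) follows from Lemma 3.4, with the $\sigma_l$ chosen as in the proof of Theorem 3.3. For odd $n$, apply (3) first with all $\sigma_l=1$. Then apply it with $\sigma_l=2$ for $l\le j$ and $\sigma_l=1$ for $l>j$. This gives (8).

*Sufficiency.* We shall split $\varepsilon$ into $2s$ alternating subsequences that can be paired so that each pair has total length $n$. By Theorem 3.3, the eigenvalues belonging to the $i$th pair are then those of a real Hankel matrix $H^{(i)}$ of order $n$. The matrix $\sum_{i=1}^sH^{(i)}\otimes e_ie_i^T$ is the one required.

Choose an integer $h$ such that
$$0\le h+S_j\le2s\ \text{ for all }j,\qquad\text{and, for odd }n,\qquad s\le2h+S_N\le3s.\tag{9}$$
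To see that this is possible, note that the first requirement defines the interval $[-\min S_j,\ 2s-\max S_j]$, which is nonempty by (7). The second defines $[(s-S_N)/2,\ (3s-S_N)/2]$. Its endpoints are integers, because $S_N\equiv s\pmod2$ for odd $n$. The two intervals meet because (8) implies $|2S_j-S_N|\le3s$.

Let $N_+$ and $N_-$ be the numbers of plus and minus signs. From left to right, number the plus signs $h+1,\dots,h+N_+$ and the minus signs $1,\dots,N_-$. By (9), minus number $i$ is preceded by plus number $i$ whenever $i>h$. Also, plus number $i+2s$ is preceded by minus number $i$ whenever $i\ge1$. Hence, for each $r=1,\dots,2s$, the signs whose numbers are congruent to $r$ modulo $2s$ form an alternating subsequence. Its length is
$$\nu_r=\big(c_r(h+N_+)-c_r(h)\big)+c_r(N_-),\qquad c_r(x)=\#\{1\le i\le x:\ i\equiv r \bmod 2s\}.$$
The mean of the $\nu_r$ is $n/2$.

Let $n$ be even. As $r$ varies, each of the two terms of $\nu_r$ takes at most two consecutive values, so $\nu_r$ takes at most three. Since the mean is the integer $n/2$, every $\nu_r$ lies in $\{n/2-1,\,n/2,\,n/2+1\}$, and the two extreme values occur equally often. The pairing therefore exists.

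Let $n$ be odd, and put $x=(s-S_N)/2$ and $y=h+(s+S_N)/2$. Then
$$N_-=x+s\,\frac{n-1}2,\qquad h+N_+=y+s\,\frac{n-1}2 .$$
From (9) and $|S_N|\le s$ we obtain
$$0\le x\le h\le y\le2s,\qquad 0\le y-s\le h\le x+s\le2s.$$
So, whatever the parity of $(n-1)/2$, the numbers $N_-$ and $h+N_+$ are congruent modulo $2s$, in some order, to integers $x',y'$ with $0\le x'\le h\le y'\le2s$. Up to a constant independent of $r$,
$$\nu_r=\mathbf 1_{\{r\le x'\}}+\mathbf 1_{\{h<r\le y'\}},$$
and the right side is $0$ or $1$. Since the mean is $n/2$, the lengths are $(n-1)/2$ and $(n+1)/2$, each occurring $s$ times. Again the pairing exists. ∎

For $s=1$, condition (8) follows from (7), because both quantities in it are odd. For $s=2$ it is already a further restriction, as Example 2 shows.

### 3.2. The free patterns of preconditioned matrices

Let $P$ be a fixed real symmetric positive definite Toeplitz matrix. This covers the absolute value circulants $|C_n|$ of [14], for real nonsingular $C_n$, and the real positive definite Toeplitz preconditioners of [13]. We call a pattern *$P$-free* if it is free for the matrices $P^{-1}Y_nT_n[f]$, where $f$ has real Fourier coefficients. For $P=I$ the next statement follows from Theorem 2.1.

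**Proposition 3.6.** *For all real $\tau_1\ge\dots\ge\tau_n$ there is a real symmetric Toeplitz matrix $T$ such that $P^{-1}Y_nT$ has the eigenvalues $(-1)^{j-1}\tau_j$.*

*Proof.* For $p\in\mathbb R^n$ put
$$\Theta_k(p)=L_k(p)+R_kL_k(p)R_k=G_k^{-1/2}\big[(p_i+p_j)(G_k)_{ij}\big]G_k^{-1/2}.$$
This matrix is symmetric and commutes with $R_k$. If $p_j=\varphi(\mu_j)$, the similarity of Lemma 2.5 takes $\Theta_n(p)$ to
$$\mathcal T_q(\varphi)=\mathcal L_q(\varphi)+Y_n\mathcal L_q(\varphi)Y_n .$$
The map $\mathcal T_1$ is a bijection from $\mathcal P_n$ onto the real symmetric Toeplitz matrices, so $P=\mathcal T_1(\psi)$ for some $\psi$. Take $q=q_0$ close to $1$ and put $p_j^*=\psi(\mu_j)$. The eigenvalues of $\Theta_n(p^*)$ are close to those of $P$, so this matrix is positive definite.

Consider the following path. For $t\le1/2$, let $q=2tq_0$ and $p=(1,\dots,1)$. For $t\ge1/2$, let $q=q_0$ and move $p$ linearly to $p^*$. By convexity, $[(p_i+p_j)(G_n)_{ij}]$ is positive definite along the path. Hence so are all $\Theta_k(p)$, and every $p_j$ is positive. Writing $pw=(p_jw_j)_j$, define
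$$B_k=\Theta_k(p)^{-1/2}\,\Theta_k(pw)\,\Theta_k(p)^{-1/2},\qquad J_k=R_k .$$

The eigenvalues of $B_k$ are those of the nested definite pencils
$$\Big(\big[(p_iw_i+p_jw_j)(G_k)_{ij}\big],\ \big[(p_i+p_j)(G_k)_{ij}\big]\Big),$$
whose Rayleigh quotient at $e_j$ is $w_j$. This proves (H1), and (H2) is clear.

To check (H3), put $F_j=p_j(w_j-\tau)$. Multiplication by $\Theta_k(p)^{-1/2}$ identifies $\ker(B_k-\tau I)\cap\ker(J_k-\eta I)$ with the set of $y$ such that
$$R_ky=\eta y,\qquad (I+\eta R_k)L_k(F)y=0 .$$
By Lemma 2.5, these $y$ correspond to the pairs $\alpha,\beta\in\mathcal P_k$ with
$$\alpha(-z)=\eta\alpha(z),\qquad\beta(-z)=-\eta\beta(z),\qquad\beta(\mu_j)=F_j\alpha(\mu_j)\quad(j\le k).$$
Such a pair is determined by $\gamma=\alpha+\beta$, and the last condition reads
$$(1-F_j)\gamma(\mu_j)=\eta(1+F_j)\gamma(-\mu_j).$$
So (H3) holds with $(u_j,v_j)=(1-F_j,1+F_j)$.

Apply Theorem 3.1 to the list $(\tau_j+c)$, with $c$ large, and then subtract $c$ from every $w_j$. This subtracts $cI$ from $B_n$, after which $B_nJ_n$ has the eigenvalues $(-1)^{j-1}\tau_j$. Thus, for every $q<1$ close to $1$, there is $\varphi_q$ such that $\mathcal T_q(\psi)^{-1}Y_n\mathcal T_q(\varphi_q)$ has these eigenvalues.

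The quadratic form $\varphi\mapsto\operatorname{tr}\big[(\mathcal T_q(\psi)^{-1}Y_n\mathcal T_q(\varphi))^2\big]$ is continuous in $q$ and positive definite at $q=1$. As in Proposition 3.2, the $\varphi_q$ have a limit point $\varphi$, and we take $T=\mathcal T_1(\varphi)$. ∎

Let $C$ be the cyclic shift of order $n$, and let $\mathcal N=\ker(C^2-I)$. This space is spanned by $e=(1,\dots,1)^T$ and, when $n$ is even, $\tilde e=(1,-1,\dots,1,-1)^T$. For $\delta>0$, let $P_\delta$ act as $\delta^2$ on $\mathcal N$ and as the identity on $\mathcal N^\perp$. It is a real symmetric positive definite circulant.

**Theorem 3.7.** *Let $P$ be a real symmetric positive definite Toeplitz matrix of order $n$.*

1. *If all repeats of $\varepsilon$ have the parity of $n-1$, then $\varepsilon$ is $P$-free.*
2. *If $\varepsilon$ is $P$-free, then all its repeats have the same parity.*
3. *There is $\delta_n>0$ such that, for $0<\delta<\delta_n$, the $P_\delta$-free patterns are exactly those in part 1.*

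*Consequently, the patterns that are $P$-free for every real symmetric positive definite circulant $P$ are exactly the $2^{\lfloor n/2\rfloor+1}$ patterns in part 1.*

*Proof.* *Part 1.* We may assume $\varepsilon_1=1$. By the proof of Lemma 2.2, the walk $(S_j)$ stays in $\{-1,0,1\}$ for odd $n$ and in $\{0,1,2\}$ for even $n$. Its steps between $0$ and $1$ form an alternating subsequence that starts with $1$. The remaining steps, if any, form one that starts with $(-1)^n$.

Let $x_1\ge\dots\ge x_\nu$ and $y_1\ge\dots\ge y_{n-\nu}$ be the moduli prescribed on these two subsequences. Apply Proposition 3.6 to the decreasing list
$$(x_1,\dots,x_\nu,-y_{n-\nu},\dots,-y_1).$$
The resulting eigenvalues are $(-1)^{i-1}x_i$ and $(-1)^{n+i-1}y_i$, as required.

*Part 2* follows from Lemmas 2.2 and 2.3, as in Theorem 3.3.

*Part 3.* There are finitely many patterns. By part 2, it suffices to treat one whose first repeat $j$ has the parity of $n$. We may assume $\varepsilon_j=\varepsilon_{j+1}=-1$. Below we choose a spectrum with this pattern, independent of $\delta$. Suppose that it is the spectrum of $K_\delta=P_\delta^{-1/2}H_\delta P_\delta^{-1/2}$, with $H_\delta$ real Hankel, along a sequence $\delta\to0$. After passing to a subsequence,
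$$K_\delta\to K=\begin{bmatrix}K_{00}&K_{10}^T\\K_{10}&K_{11}\end{bmatrix}\quad\text{on }\mathcal N\oplus\mathcal N^\perp,$$
and $K$ has the same spectrum.

*The structure of $K$.* Since $H_\delta$ is Hankel,
$$CH_\delta-H_\delta C^T=e_1g^T-ge_1^T\tag{10}$$
for some vector $g$. By adding a multiple of $e_1$ to $g$ we may assume $g^Te=0$. Applying (10) to $e$ gives $g=-(C-I)H_\delta e=O(\delta)$. In the limit, (10) becomes $CK_{11}=K_{11}C^T$. So $K_{11}$ anticommutes with $C-C^T$, which is invertible on $\mathcal N^\perp$. Hence
$$\text{the spectrum of }K_{11}\text{ is symmetric about }0.\tag{11}$$

For even $n$, also apply (10) to $\tilde e$. Since $g^T\tilde e=2\tilde e^TH_\delta e=O(\delta^2)$, we find
$$(C+I)H_\delta\tilde e=(C-I)H_\delta e+O(\delta^2).$$
Dividing by $\delta$ and passing to the limit gives $K_{10}\tilde e=QK_{10}e$. Here $Q=(C+I)^{-1}(C-I)$ is skew-symmetric and invertible on $\mathcal N^\perp$. The vectors $e,\tilde e$ are orthogonal and of equal length, and their images under $K_{10}$ are orthogonal. With $c=\max(\|Q\|,\|Q^{-1}\|)$, the two singular values of $K_{10}$ therefore satisfy
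$$\sigma_1(K_{10})\le c\,\sigma_2(K_{10}).\tag{12}$$

*Odd $n$.* Write $j=2b+1$. Take $\sigma_1=\dots=\sigma_{j+1}=1$ and let the other moduli be zero. Then $K$ has the eigenvalue $-1$ with multiplicity $b+2$, and it has exactly $b$ positive eigenvalues. Since $\dim\mathcal N=1$, interlacing shows that $K_{11}$ has at least $b+1$ negative and at most $b$ positive eigenvalues. This contradicts (11).

*Even $n$.* Write $j=2b+2$. Take $\sigma_1=\rho:=16(c+1)^2$ and $\sigma_2=\dots=\sigma_{j+1}=1$, and let the other moduli be zero. Then
$$K=\rho\,yy^T+K',$$
where $y=(y_0,y_1)$ is a unit eigenvector, $\|K'\|\le1$, and $K'$ has exactly $b$ positive eigenvalues. The eigenvalue $-1$ of $K$ has multiplicity $b+2$.

The block $K_{10}$ is within distance $1$ of the rank-one matrix $\rho\,y_1y_0^T$. So (12) gives
$$\|K_{10}\|\le c,\qquad \rho\|y_0\|\|y_1\|\le c+1 .$$
From $K\ge-I$ and (11) we get $\|K_{11}\|\le1$. Hence $\rho\|y_1\|^2\le2$, and so $\|y_0\|^2\ge1/2$. It follows that
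$$\|y_1\|\le\frac{\sqrt2\,(c+1)}{\rho},\qquad\rho\|y_1\|^2\le\frac18 .$$
Therefore $K_{11}=\rho\,y_1y_1^T+K'_{11}$ has at most $b$ eigenvalues above $1/8$.

Now consider the vectors $x=(x_0,x_1)$ with $Kx=-x$ and $x_0$ parallel to $y_0$. Since $\dim\mathcal N=2$, they form a space of dimension at least $b+1$. They are orthogonal to $y$, so
$$\|x_0\|\le\sqrt2\,\|y_1\|\|x_1\|\le\frac{\|x_1\|}{8c}.$$
In particular, $x\mapsto x_1$ is injective on this space. Moreover,
$$x_1^TK_{11}x_1=-\|x_1\|^2-x_1^TK_{10}x_0\le-\tfrac78\|x_1\|^2 .$$
So $K_{11}$ has at least $b+1$ eigenvalues not exceeding $-7/8$. This again contradicts (11). ∎

Three comments delimit the scope of Theorem 3.7.

**A)** The preconditioner is fixed while $f$ varies. We do not require $P$ to be built from $f$, as it is in the clustering results of [5, 14].

**B)** Both bounds on the set of $P$-free patterns are attained by circulants. The smallest set is attained by $P_\delta$ and, by Theorem 3.3, the largest is attained by the identity.

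**C)** For a general $P$, we do not decide which patterns with repeats of the parity of $n$ are $P$-free. Example 3 settles this for circulants of order $3$.

## 4. Examples

All calculations in this section are exact.

### 4.1. Examples without preconditioning

**Example 1.** The pattern $(+,-,-,+)$ has the single repeat $j=2$, so it is free. For the eigenvalues $4,-1,-1,0$, construction (2) gives
$$f(\theta)=3e^{3\mathbf i\theta}+2e^{2\mathbf i\theta}-e^{-3\mathbf i\theta},\qquad Y_4T_4[f]=\begin{bmatrix}3&2&0&0\\2&0&0&0\\0&0&0&0\\0&0&0&-1\end{bmatrix}.$$

No symmetric Toeplitz matrix $T=[t_{|i-j|}]$ produces this spectrum. Indeed, $Y_4T$ splits into two blocks of order $2$, acting on symmetric and on skew-symmetric vectors. Put $x=t_3-t_1$. The eigenvalue gaps $g_\pm$ of the two blocks satisfy $g_\pm^2=x^2+4(t_1\pm t_2)^2$, and the trace gives $t_1+t_3=1$. Hence
$$2-2x=4t_1=\pm\sqrt{g_+^2-x^2}\pm\sqrt{g_-^2-x^2}.$$
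The gaps must be $\{4,0\}$ or $\{5,1\}$. The first case forces $x=0$ and $2=\pm4$. In the second case $|x|\le1$, and
$$\big|2-2x\pm\sqrt{1-x^2}\big|\le2+\sqrt5<\sqrt{24}\le\sqrt{25-x^2}.$$
So neither case is possible.

**Example 2.** Let $s=2$. For $n=4$ the pattern $(+,+,+,+,-,-,-,-)$ is free. Appending $(+,-)$ gives a pattern for $n=5$ that still satisfies (7) and has $S_{10}=0$. It is not free, because $|S_4|+|S_{10}-S_4|=8>6$. Appending $(+,-)$ once more gives a free pattern for $n=6$.

### 4.2. An example with a circulant preconditioner

**Example 3.** Let $n=3$, and let $P$ be the circulant with first row $(1,t,t)$, where $-1/2<t<1$. A real symmetric matrix $H$ is Hankel if and only if $\operatorname{tr}(HM)=0$, where
$$M=2e_2e_2^T-e_1e_3^T-e_3e_1^T .$$
The eigenvalues $m_1>m_2>0>m_3$ of $P^{1/2}MP^{1/2}$ satisfy
$$m_2=m_1+m_3=1-t,\qquad m_1m_3=-2(1-t)(1+2t).$$

The real symmetric matrices with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ form a connected set. On it, the trace against $P^{1/2}MP^{1/2}$ is extremal at the two monotone matchings of eigenvalues. So these numbers are the spectrum of some $P^{-1}H$, with $H$ Hankel, exactly when
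$$m_1\lambda_3+m_2\lambda_2+m_3\lambda_1\le0\le m_1\lambda_1+m_2\lambda_2+m_3\lambda_3 .$$

For the pattern $(+,+,-)$, this holds for all moduli if and only if $m_2+m_3\le0$, that is, if and only if $t\ge0$. There are thus six $P$-free patterns for $t\ge0$ and four for $t<0$. In particular, a circulant arbitrarily close to the identity can destroy a free pattern.

## 5. Conclusions

We have determined which sign patterns a symmetrized Toeplitz matrix of a given order can combine with arbitrary singular values. In the scalar case, no run of consecutive signs may be out of balance by more than $2$. This is an exact counterpart, at finite order, of the asymptotic balance found in [5, 11]. For Hermitian blocks of size $s$ the bound is $2s$, and odd orders carry two further conditions. Under circulant preconditioning of the scalar matrices, the patterns that always survive are those whose repeats have the parity of $n-1$. These are the patterns that Landau's theorem [9] provides when there is no preconditioner. Our proofs give existence only, and they leave open the classification for an individual preconditioner.
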